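# RESIDUAL-GUIDED SAMPLING: GLOBAL ERROR FROM A MONOTONE POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a few-step flow sampler comes from the learned field, the numerical update, and the placement of the steps. The main theorem of *Residual-Guided Sampling* (Anonymous, 2026) bounds it by a model-and-Taylor term plus the largest propagated structural residual. We give a shorter, self-contained proof under the same hypotheses and with the same explicit constants. The proof adds two allowances to the current error, one for the time remaining and one for the number of steps remaining. With suitable weights, this quantity never increases during sampling, and comparing its endpoint values gives the theorem. No recursion is unrolled, no sum of local errors is estimated, and no Grönwall lemma is invoked.

## 1 INTRODUCTION

Flow-based generative models draw samples by integrating a velocity field from noise to data (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). When only a few steps are affordable, an error bound can indicate both how to correct a step and where to put it. Anonymous (2026), called the *source paper* below, follow this approach. They add a learned combination of state and velocity to Euler's update, and their Theorem 2 bounds the expected final error by $C_T\mathcal B+C_{T,N}\mathcal J$. Here $\mathcal B$ collects model and Taylor errors, and $\mathcal J$ is the largest weighted residual on the grid.

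Their proof has three stages. It unrolls a pathwise recursion involving an uncomputable residual, averages the resulting sum, and then changes to the computable residual. Four weighted sums are estimated along the way. The standard argument for one-step methods can shorten this, but it too passes through a sum of products over the whole trajectory.

We avoid that sum by using a *potential*. A step of length $\Delta_n$ incurs a cost proportional to $\Delta_n\mathcal B$, together with a flat weighted cost $\mathcal J/2$. At grid point $t_n$, the sampler has time $t_n$ and $n$ steps left. We therefore carry allowances proportional to $t_n\mathcal B$ and $n\mathcal J$ alongside the error. The identities $t_n+\Delta_n=t_{n+1}$ and $n\mathcal J+\mathcal J=(n+1)\mathcal J$ then do the accounting, and the passage from local to global error becomes one substitution.

## 2 RELATED WORK

Classical convergence proofs transport each local error to the endpoint and add the results (Hairer et al., 1993, Section II.3). Shaul et al. (2024, Section 2.3) give a compact version for generative flows, in which each local error is weighted by a product of Lipschitz constants of later steps. Jo & Choi (2026) and Obzherin & Khrulkov (2026, Proposition 5) give recent bounds of this type. The source paper's proof, which is the only earlier proof of its theorem that we know, belongs to the same family. Our one-step estimate uses the split into stability and local defect common to these works.

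A second classical proof is the closest in method. For Euler's scheme, Butcher (2016, Chapter 2) adds a constant to the error and shows that an exponentially weighted version of the result is monotone. This bounds the global error through the largest local defect *per unit time*. That quantity is not controlled by $\mathcal B$ and $\mathcal J$ on general grids (Section 4), so the argument does not give the source theorem as it stands.

Paying for future operations out of a potential is the method of amortized analysis (Tarjan, 1985), and Bansal & Gupta (2019) apply it to gradient methods. We borrow that idea and Butcher's monotonicity argument. Our contribution is the particular potential (6), whose step counter extends the sum-free argument to the minimax residual $\mathcal J$ without loss in the constants.

## 3 METHOD

### 3.1 PROBLEM SETTING: REVERSE FLOW AND STRUCTURED SAMPLER

The setting is that of the source paper, with the conditioning variable fixed and omitted. Let $p_t$ be the law of the interpolant $X_t=\alpha(t)X_0+\sigma(t)\xi$, $t\in[0,T]$, which joins data $X_0$ to independent noise $\xi\sim p_{\rm ref}$. Put $v^*(z,t):=\mathbb E[\dot X_t\mid X_t=z]$. The exact reverse trajectory satisfies

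$$\dot Z_t=v^*(Z_t,t),\qquad Z_T\sim p_{\rm ref}.$$

As in the source paper, it is part of the setting that this flow has marginals $Z_t\sim p_t$. Expectations over $p_t$ can thus be written as expectations of functions of $Z_t$.

Let $v_\theta$ be the learned field. Both fields are differentiable, with accelerations

$$a^*:=\partial_tv^*+D_zv^*\,v^*,\qquad a_\theta:=\partial_tv_\theta+D_zv_\theta\,v_\theta .$$

In particular, $\ddot Z_t=a^*(Z_t,t)$. Two scalar functions $A_\phi,B_\phi$ determine the structured acceleration and the computable residual,

$$a_{\phi,\theta}(z,t):=A_\phi(t)z+B_\phi(t)v_\theta(z,t),\qquad R:=a_\theta-a_{\phi,\theta}.$$

Take any grid $0=t_0<\dots<t_N=T$, with $\Delta_n:=t_{n+1}-t_n$ and $\Delta_{\max}:=\max_n\Delta_n$. The sampler starts from $y_N=Z_T$ and iterates

$$y_n=F_n(y_{n+1}),\qquad F_n(x):=x-\Delta_nv_\theta(x,t_{n+1})+\tfrac{\Delta_n^2}{2}a_{\phi,\theta}(x,t_{n+1}).\tag{1}$$

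Its error is $e_n:=y_n-Z_{t_n}$, so $e_N=0$.

### 3.2 ASSUMPTIONS AND ERROR TERMS

We use the three hypotheses of the source theorem:

- **(H1)** $v_\theta(\cdot,t)$ is $L$-Lipschitz for every $t$.
- **(H2)** $t\mapsto a^*(Z_t,t)$ is $H$-Lipschitz on every reverse trajectory.
- **(H3)** $|A_\phi|\le M_A$ and $|B_\phi|\le M_B$.

The propagation weights are $\Lambda_0:=1$ and $\Lambda_{n+1}:=\gamma_n\Lambda_n$, where $\gamma_n:=1+L\Delta_n$. Write $\mathbb E_k\|f\|:=\mathbb E\|f(Z_{t_{k+1}},t_{k+1})\|$. The source paper's $\mathcal B_\theta(\mathcal T)$ and $\mathcal J_\theta(\phi,\mathcal T)$ are

$$\begin{aligned}
\mathcal B&:=\max_k\mathbb E_k\|v_\theta-v^*\|+\Delta_{\max}\max_k\mathbb E_k\|a_\theta-a^*\|+\Delta_{\max}^2,\\
\mathcal J&:=\max_k\Lambda_k\Delta_k^2\,\mathbb E_k\|R\|,
\end{aligned}\tag{2}$$

with maxima over $0\le k<N$. We take both to be finite, since the bounds below are otherwise trivial. Finally, set

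$$K:=\tfrac12(M_A+LM_B),\qquad c:=\max\{1,H/6\}.$$

### 3.3 ONE-STEP ESTIMATE AND GLOBAL ERROR

**Proposition 1 (One-step estimate).** *Under (H1)–(H3), for $0\le n<N$,*

$$\mathbb E\|e_n\|\le\gamma_ne^{KT\Delta_n}\,\mathbb E\|e_{n+1}\|+c\Delta_n\mathcal B+\frac{\mathcal J}{2\Lambda_n}.\tag{3}$$

This follows from Taylor's formula and the triangle inequality, as shown in Appendix A.1.

**Theorem 2 (Global error bound; Anonymous, 2026).** *Under (H1)–(H3), on every grid,*

$$\mathbb E\|e_0\|\le C_T\,\mathcal B+C_{T,N}\,\mathcal J,\tag{4}$$

*where*

$$C_T=cT\,e^{KT^2+LT},\qquad C_{T,N}=\tfrac N2\,e^{KT^2}.\tag{5}$$

*Neither constant depends on $\phi$, the grid points, or the residual, and $C_T$ does not depend on $N$.*

The proof, in Appendix A.2, uses the potential

$$\Psi_n:=\Lambda_n\big(\mathbb E\|e_n\|+c\,t_n\mathcal B\big)+\tfrac n2\,\mathcal J.\tag{6}$$

When sampling begins ($n=N$), the error is zero and only the allowances are present. When it ends ($n=0$), the allowances are zero and only the error is present. In between, $e^{KTt_n}\Psi_n$ never increases.

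### 3.4 CONNECTIONS AND SCOPE

The constants (5) are exactly those obtained in Appendix A.4 of the source paper, with its Taylor constant $C$ evaluated as $H/6$. In particular, $C_{T,N}$ contains no factor $e^{LT}$, so the weights $\Lambda_k$ keep their role in the bound. There is no restriction on step sizes or step ratios.

Two things shorten the proof. First, the local error is written in terms of the computable residual from the start. This removes the source paper's exact residual $a^*-a_{\phi,\theta}$ and the stage that later eliminates it.

Second, the potential replaces the accumulation of local errors. Even with (3) in hand, the route of Hairer et al. (1993) and Shaul et al. (2024) would next establish

$$\mathbb E\|e_0\|\le\sum_{k<N}\Big(\prod_{j<k}\gamma_je^{KT\Delta_j}\Big)\Big(c\Delta_k\mathcal B+\frac{\mathcal J}{2\Lambda_k}\Big).$$

It would then bound each partial product, split the sum, and estimate the parts separately. Substituting (3) into (6) replaces all four operations.

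## 4 AN EXACTLY SOLVABLE EXAMPLE

This section explains the step counter in (6) and is not used in the proof.

**Gaussian VP-cosine case.** Let data and noise have the same centered isotropic Gaussian law, with $\alpha=\cos$, $\sigma=\sin$, and $T=\pi/2$. The pair $(X_t,\dot X_t)$ is a rotation of $(X_0,\xi)$, so its components are independent and $v^*=0$. Take $v_\theta=0$, $B_\phi=0$, and $0\le A_\phi\le M_A$ with $M_A>0$. Then $L=H=0$ and $\mathcal B=\Delta_{\max}^2$. With $\mu:=\mathbb E\|Z_T\|$,

$$\mathcal J=\mu\max_k\Delta_k^2A_\phi(t_{k+1}),\qquad
\mathbb E\|e_0\|=\mu\Big[\prod_k\big(1+\tfrac12\Delta_k^2A_\phi(t_{k+1})\big)-1\Big].$$

**Uniform grid.** If $A_\phi\equiv M_A$, then $\mathbb E\|e_0\|\ge N\mathcal J/2$ and $\mathcal B=\mathcal J/(\mu M_A)$. Any constants valid in (4) must therefore satisfy $C_{T,N}\ge N/2-C_T/(\mu M_A)$. The residual allowance has to grow linearly with the number of steps.

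**One short step.** Let $N=2$, $t_1=\varepsilon$, $A_\phi(\varepsilon)=M_A$, and $A_\phi(T)=0$. Choose the variance so that $\mu=\varepsilon^{-2}$. Then $\mathcal B\le T^2$ and $\mathcal J=M_A$, but the expected local defect per unit time on the short step is $M_A/(2\varepsilon)$. This diverges as $\varepsilon\to0$. A bound through the largest defect per unit time therefore cannot yield (4) with constants depending only on $T,N,L,H,M_A,M_B$.

## 5 CONCLUSIONS

The global error bound for residual-guided sampling compares the two endpoints of a monotone sequence. Model and Taylor errors are charged per unit time, and the structural residual is charged per step. One Taylor expansion and one substitution then give the theorem with its original constants.

## A APPENDIX

### A.1 PROOF OF THE ONE-STEP ESTIMATE

Write $t=t_{n+1}$ and $\Delta=\Delta_n$, and evaluate all fields at $(Z_t,t)$. By Taylor's formula,

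$$Z_{t_n}=Z_t-\Delta v^*+\tfrac{\Delta^2}{2}a^*+\rho,\qquad
\rho=\int_0^\Delta(\Delta-u)\big(\ddot Z_{t-u}-\ddot Z_t\big)\,du,$$

and (H2) gives $\|\rho\|\le H\Delta^3/6$. Subtracting this expansion from (1) and using $a_{\phi,\theta}=a_\theta-R$,

$$e_n=\big[F_n(y_{n+1})-F_n(Z_t)\big]+\Big[\Delta(v^*-v_\theta)+\tfrac{\Delta^2}{2}(a_\theta-a^*)-\rho\Big]-\tfrac{\Delta^2}{2}R .$$

By (H1) and (H3), $F_n$ is Lipschitz with constant $\gamma_n+K\Delta^2\le\gamma_n(1+KT\Delta)\le\gamma_ne^{KT\Delta}$. The first bracket therefore has norm at most $\gamma_ne^{KT\Delta}\|e_{n+1}\|$. By (2), the second bracket has expected norm at most $c\Delta\mathcal B$, and the last term has expected norm at most $\mathcal J/(2\Lambda_n)$. The triangle inequality gives (3). ∎

### A.2 PROOF OF THE GLOBAL ERROR BOUND

Substitute (3) into (6). Since $\gamma_n\Lambda_n=\Lambda_{n+1}\ge\Lambda_n$ and $t_n+\Delta_n=t_{n+1}$,

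$$\Psi_n\le e^{KT\Delta_n}\Lambda_{n+1}\mathbb E\|e_{n+1}\|+c\,\Lambda_nt_{n+1}\mathcal B+\tfrac{n+1}{2}\mathcal J\le e^{KT\Delta_n}\Psi_{n+1}.$$

Thus $e^{KTt_n}\Psi_n$ is nondecreasing in $n$. Because $t_0=0$, $\Lambda_0=1$, and $e_N=0$,

$$\mathbb E\|e_0\|=\Psi_0\le e^{KT^2}\Psi_N=e^{KT^2}\Big(cT\Lambda_N\,\mathcal B+\tfrac N2\,\mathcal J\Big).$$

Finally, $\gamma_n\le e^{L\Delta_n}$ gives $\Lambda_N\le e^{LT}$, which proves (4) with the constants (5). ∎
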